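# The Price of Double Universality in the Simulation of Markov Sources of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—A universal simulator maps a training sequence of length $n$ to a new sequence of the same length. It should preserve the unknown source law while sharing little information with its input. For a fixed Markov source, ignorance of the order is known to be asymptotically free. We show that this fails when the simulator must be uniformly accurate for all orders up to a bound $K$ that grows logarithmically with $n$. Let the alphabet be fixed, let $K\to\infty$, let the order-$K$ class have $m\le n^{1-\epsilon}$ parameters, and let the variational error be at most $\delta\to0$ on this class. We determine, to within $o(m\log n)$, the least worst-case mutual information over the sources of each order $k\le K$. Each parameter of the order-$k$ class costs $\frac12\log\min\{n/m,\,m^{1/2}/\delta\}$ bits. Each remaining parameter, although unused by the source, still costs $\frac12\log\min\{n/m,\,m^{1/4}/\delta\}$ bits. One scheme attains these values for all $k$ at once. To the same precision, it is also optimal at every fixed Markov source with positive transition probabilities.

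## I. INTRODUCTION

Classical work on the simulation of random processes takes the target law as given (see, e.g., [1]). In the universal version of Merhav and Weinberger [2], the law $P$ is only known to lie in some class. The simulator receives random bits and a training sequence $X^n$ drawn from $P$. Its output $Y^n$ is subject to two requirements.

- **C1.** The law of $Y^n$ is $P$, whichever member of the class $P$ may be.
- **C2.** Subject to C1, the mutual information $I(X^n;Y^n)$ is minimal.

For a fixed Markov class with $m$ free parameters, the best scheme draws uniformly from the type class of $X^n$, at a cost of about $\frac m2\log n$ bits [2]. Versions for individual sequences and for fidelity criteria appear in [3] and [4].

Martín, Merhav, Seroussi, and Weinberger [5] asked whether a simulator that does not know the Markov order can pay only for the true order, as in twice-universal coding [6]. They showed that it can, if C1 is allowed to fail with vanishing probability. They also conjectured that this relaxation would not help a simulator that knows the order.

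The guarantee in [5] concerns a fixed source as $n\to\infty$. At a given length, it does not protect sources whose higher-order dependence escapes the order estimator. A user who wants such protection would name a largest order $K$ and a tolerance $\delta$, and require the following.

- **C1′.** For every source $P$ of order at most $K$, the law of $Y^n$ is within variational distance $\delta$ of $P$.

It is natural to let $K$ grow with $n$, since the training data can support polynomially many contexts. This paper determines the cost of simulation in that regime.

Let $m_k$ be the number of free parameters at order $k$, let $m=m_K$, and let $\nu$ be $n$ divided by the number of contexts of length $K$. We prove that the least worst-case mutual information over sources of order $k$, under C1′, equals

$$
\Gamma_k=\frac{m_k}{2}\log\min\Big\{\nu,\frac{m^{1/2}}{\delta}\Big\}+\frac{m-m_k}{2}\log\min\Big\{\nu,\frac{m^{1/4}}{\delta}\Big\}\tag{1}
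$$

up to $o(m\log n)$. A single scheme attains it for every $k\le K$. We assume a fixed alphabet, $K\to\infty$, $m\le n^{1-\epsilon}$, and $\delta\to0$. No mixing or positivity condition is imposed on the class.

For $m=n^{\kappa+o(1)}$ with $0<\kappa<1$, the costs in units of $\frac m2\log n$ are as follows.

| Requirement and sources | Cost |
|---|---|
| Exact simulation | $1-\kappa$ |
| $\delta=n^{-o(1)}$, order $K$ | $\min\{1-\kappa,\ \kappa/2\}$ |
| $\delta=n^{-o(1)}$, order $k$ with $K-k\to\infty$ | $\min\{1-\kappa,\ \kappa/4\}$ |

In this regime, a low true order saves at most a factor of two in worst-case cost. Even fair coin flips cost polynomially many bits, whereas knowledge of their order would reduce the cost to $O(\log n)$. The analogy with coding therefore breaks down.

The table also answers the growing-order, variational form of the conjecture in [5]. For $\delta=n^{-o(1)}$, tolerance lowers the leading term at order $K$ exactly when $\kappa<2/3$. At low orders it does so exactly when $\kappa<4/5$.

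Both exponents in (1) have relatives in statistics. The scale $m^{1/2}$ governs sample amplification for independent data [7]. The scale $m^{1/4}$ governs honest confidence balls [8] and goodness-of-fit testing [9], and our converse borrows the undetectable mixtures of that literature. Informally, a twice-universal code only needs to estimate the source, whereas a simulator must also certify its estimate. Hayashi and Tan [10] study a related cost, the memory needed for approximate sufficiency, in fixed dimension. These works do not determine the mutual information considered here.

Section II sets up the tools. Section III constructs the scheme, and Section IV proves the matching converse.

## II. PRELIMINARIES

The alphabet $\mathcal A$ has fixed size $\alpha\ge2$ and contains a symbol $0$. Let $\mathcal P_k$ be the class of all Markov sources of order $k$, started from a fixed constant past. Then $m_k=(\alpha-1)\alpha^k$. Throughout, we assume

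$$
K\to\infty,\qquad m\le n^{1-\epsilon}\ \text{ for a fixed }\epsilon>0,\qquad 0\le\delta\to0,\tag{2}
$$

and we write

$$
M=\alpha^K,\quad \nu=n/M,\quad L_1=m^{1/2}/\delta,\quad L_2=m^{1/4}/\delta,\quad \Lambda=\ln n .
$$

A simulator is a channel $W$ from $\mathcal A^n$ to itself. Random bits and computation are unrestricted. We call $W$ *$\delta$-accurate* if it satisfies C1′, and we denote by $I_P$ its mutual information under the source $P$.

Logarithms written $\log$ are in base 2, and $\log^+=\max\{\log,0\}$. The notation $O^*(f)$ means at most $n^{o(1)}f$ in absolute value. A quantity is *negligible* if it decays faster than every power of $n$, uniformly over the sources under discussion.

For a fixed source $P$ of order $k_0$ with positive transition probabilities, define

$$
\lambda(P)=-\alpha^{-k_0-1}\sum_{s,a}\log p(a|s),\qquad \nu_P=n2^{-K\lambda(P)},\qquad \Gamma(P)=\frac m2\log^+\min\{\nu_P,L_2\}.
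$$

Let $\omega$ be its stationary law. Chebyshev's inequality, applied to a uniformly random word, shows that a fraction $1-o(1)$ of the words $s\in\mathcal A^j$ satisfy

$$
|\log\omega(s)+j\lambda(P)|\le j^{2/3}.\tag{3}
$$

We always have $\nu_P\le\nu$, with equality for the uniform source.

**Types.** The de Bruijn graph of order $j$ has states $s\in\mathcal A^j$ and edges $e=(s,a)\in\mathcal A^{j+1}$. We write $p_e=p(a|s)$. The order-$j$ *type* of $x^n$ is its vector $N=(N_e)$ of edge counts, and $N_s=\sum_aN_{(s,a)}$. Sources in $\mathcal P_j$ are uniform on each type class.

A *circulation* is a real edge vector whose inflow equals its outflow at every state. The circulations with zero sum form a space $\mathcal C_j$ of dimension $m_j$. Two types with the same final state differ by an element of $\mathcal C_j$.

Let $\pi_k$ sum an order-$K$ edge vector over edges with a common suffix of length $k+1$. It maps order-$K$ types to order-$k$ types. On circulations, flow conservation shows that prefixes give the same result as suffixes. Also, $\pi_k\mathcal C_K=\mathcal C_k$, because directed cycles span the circulations and each one lifts to a closed walk of order $K$.

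A Markov source can be generated from independent i.i.d. lists, one per state, by reading the next entry of the current state's list. Bernstein's inequality and a union bound over initial parts of the lists give

$$
|N_e-N_sp_e|\le\Lambda\sqrt{N_sp_e}+\Lambda^2\tag{4}
$$

for all edges and all prefixes of $X^n$, outside a negligible event. This needs no mixing.

The first lemma cuts the de Bruijn graph into bounded pieces. It is a marker construction, related to the small decycling sets of [11].

*Lemma 1:* For every $\gamma>0$ there are integers $z,h$, with $\alpha^{-z}\le\gamma$, such that for all large $j$ the order-$j$ graph has a set of *inner* edges, partitioned into *cells*, with these properties.

- (a) The edges leaving a state are either all inner or all not inner. At most a fraction $2\gamma$ of the edges are not inner.
- (b) States can be assigned depths so that each inner edge leads from some depth $d\in\{1,\dots,h\}$ to depth $d-1$.
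- (c) Cells have size bounded independently of $j$, and no two cells share a state.
- (d) The first $j-z$ symbols of an inner edge determine its cell.

*Proof:* Choose $z$ with $\alpha^{-z}\le\gamma$, and then $h$ with $(1-\alpha^{-z})^{\lfloor h/z\rfloor}\le\gamma$. The depth of $s$ is the least $d\in[0,h]$ with $s_{d+1}\cdots s_{d+z}=0^z$, or $\infty$ if there is none. An edge is inner if its tail has depth in $[1,h]$. This gives (a) and (b).

The *core* of a state of finite depth $d$ is the word $s_{d+1}\cdots s_{d+j-h-z}$. Both ends of an inner edge have the same core, and we group inner edges by core. At most $(h+1)\alpha^{h+z}$ states share a core, which gives (c). For $j\ge h+2z$, the first $j-z$ symbols determine the depth and the core, which gives (d). ∎

The second lemma concerns a one-dimensional operation. Given a weight function $R\ge0$ on $\mathbb Z$ and an integer $w\ge1$, the *window kernel* $\Psi$ acts on a point $u$ with $R(u)>0$ as follows. It picks uniformly one of the $w$ intervals of $w$ consecutive integers containing $u$, and draws a point of that interval with probability proportional to $R$. Let $\Psi_0$ be the kernel for constant $R$. Its displacement is symmetric, does not depend on $u$, and has no atom larger than $1/w$.

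*Lemma 2:* Let $\xi w\le1$, and suppose $|\ln R(u+1)-\ln R(u)|\le\xi$ for all $u$ within distance $2w$ of a set $T$.

- (a) For $u\in T$, we have $\Psi(u,\cdot)\le3\Psi_0(u,\cdot)$.
- (b) If $\mu(u)\propto R(u)e^{\Delta u}$ is a distribution and $|\Delta|\le\xi$, then

$$
\sum_u\Big(\sqrt{\mu(u)}-\sqrt{\mu\Psi(u)}\Big)^2\le O\big((\Delta\xi w^2)^2\big)+2\mu(T^c).
$$

*Proof:* Let $G$ be the $w$-neighborhood of $T$. For $u\in G$, the ratio $\Psi(u,\cdot)/\Psi_0(u,\cdot)$ lies between $e^{-\xi w}$ and $e^{\xi w}$. This proves (a), and shows that the displacement $D$ from $u$ has mean $O(\xi w^2)$.

Since $\Psi$ is reversible with respect to $R$, for $u\in G$ we get

$$
\frac{\mu\Psi(u)}{\mu(u)}=E\,e^{\Delta D}=1+O(|\Delta|\xi w^2).
$$

Both $\mu$ and $\mu\Psi$ give $G^c$ mass at most $\mu(T^c)$, and (b) follows. ∎

## III. THE SIMULATION SCHEME

*Theorem 1 (Direct):* Under (2), there is a sequence of $\delta$-accurate simulators with both of the following properties.

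- (a) Uniformly over $0\le k\le K$ and $P\in\mathcal P_k$, we have $I_P\le\Gamma_k+o(m\log n)$.
- (b) For every fixed Markov source $P$ with positive transition probabilities, $I_P\le\Gamma(P)+o(m\log n)$.

The scheme adds noise to the order-$K$ type and then draws from the resulting type class. The main obstacle is the dependence among the counts, caused by flow conservation and by the cofactor in Whittle's formula [12]. Conditioning on the last-exit tree removes the cofactor, and Lemma 1 then supplies conditionally independent directions in which to move. We also use a randomly thinned copy of the counts, a device related to data thinning [13].

Fix $\gamma>0$ with $1/\gamma$ an integer, and take the cells of Lemma 1 at order $K$. Constants may depend on $\gamma$, except in terms written $O(\gamma m\log n)$.

**Side information.** Let $N$ be the type of $X^n$, and draw $V_e\sim\mathrm{Bin}(N_e,1/2)$ independently. Let $t_e=1$ if $e$ is the last exit from a visited state other than the final state, and $t_e=0$ otherwise. Define $V_s$ and $t_s$ by summing over the edges leaving $s$. Let $Z$ consist of $V$, $t$, and the final state.

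By the classical last-exit bijection [14], sequences with given $N$, $t$, and final state correspond to arbitrary orderings of the unmarked exits from each state. Hence

$$
\Pr(N,Z)=F_Z(N)\prod_ep_e^{N_e},\qquad F_Z(N)=\prod_s(N_s-t_s)!\ \prod_e\frac{\binom{N_e}{V_e}2^{-N_e}}{(N_e-t_e)!}.\tag{5}
$$

This formula remains valid after adding to $N$ an integer element of $\mathcal C_K$ supported on $\{e:V_e>0\}$. Its value is taken to be zero if $N\ge V$ fails.

**Moves and rounds.** For $i\ge1$, put $\tau_i=n^{i\gamma}$ and $E_i=\{e:V_e\ge\tau_i\}$. The set $E_i$ is empty for $i>1/\gamma$. Let $\mathcal V_i$ be the space of circulations supported on the inner edges of $E_i$. Depth drops by one along each such edge, so these circulations have zero sum and $\mathcal V_i\subseteq\mathcal C_K$.

By Lemma 1(c) and (d), the spaces $\mathcal V_i$ and $\mathcal V_i\cap\ker\pi_k$, for $K-z\le k<K$, are direct sums of their parts in the individual cells. Each part is the solution space of a bounded linear system with coefficients $0,\pm1$. It therefore has an integer basis with bounded entries. Call these basis vectors *moves*. Distribute the moves of each space among a bounded number of *rounds*, with at most one move per cell in a round.

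For $r=1,2$, let $\ell_r$ be the least integer with $n^{(\ell_r-1)\gamma}\ge L_r$, or $\infty$ if $\delta=0$. We use two kinds of rounds:

- *Plain rounds* come from $\mathcal V_i$ with $i>\ell_1$, and have $w=\lfloor n^{(i-\ell_1)\gamma/2}\rfloor$.
- *Tested rounds of order $k$* come from $\mathcal V_i\cap\ker\pi_k$ with $i>\ell_2$, and have $w=\lfloor n^{(i-\ell_2)\gamma/2}\rfloor$.

The total number of rounds is bounded. In a given round, write $\tau=\tau_i$, and write $L$ for $L_1$ or $L_2$, respectively. Then

$$
w^2\le n^{-\gamma}\tau/L.\tag{6}
$$

Consider the coset $\{N+\sum_cu_cc:\ u_c\in\mathbb Z\}$, where $c$ runs over the moves of the round. Cells share no state, so $F_Z$ factors on the coset as a constant times $\prod_cf_c(u_c)$. By (5), given $Z$ and the coset, the coordinates of the training type are independent, with laws

$$
\mu_c(u)\propto f_c(u)e^{\theta_cu},\qquad \theta_c=\sum_ec_e\ln p_e .
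$$

The simulator knows $f_c$, and estimates $\theta_c$ by $\hat\theta_c=\sum_ec_e\ln(V_e/V_s)$. If $P\in\mathcal P_k$, then $\theta_c=0$ in every tested round of order $k$.

**The scheme.** Perform the rounds in a fixed order, each on the current type, keeping $Z$ fixed.

a. In a plain round, apply the window kernel independently to each coordinate, with $R_c(u)=f_c(u)e^{\hat\theta_cu}$.

b. In a tested round, first discard the moves with $|\hat\theta_c|>\Lambda^2/\sqrt\tau$. For each remaining move, let $\phi_c(u)$ be the value of
$$
\tau\Big(\frac{f_c(u+1)+f_c(u-1)}{f_c(u)}-2\Big)
$$
clipped to $[-\Lambda^5,\Lambda^5]$. Put $\Phi=\sum_c\phi_c(u_c)$, $b=\Lambda^7\sqrt M$, and $\chi=\exp(-\Phi/b-1/\Lambda)$. With probability $\min\{1,\chi\}$ the test *passes*, and the window kernels are applied with $R_c=f_ce^{-\phi_c/b}$. Otherwise the round does nothing.

c. Output a uniform element of the type class of the final type $N'$.

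These operations do not depend on the choice of origin in a coset. They also keep $F_Z$ positive, so the final type class is nonempty. The exponential form of the test is chosen to preserve the independence of the coordinates.

*Proof of Theorem 1:*

*Step 1: Local estimates.* Call $(N,V)$ *typical* if (4) holds and $|N_e-2V_e|\le\Lambda\sqrt{N_e}$ for all $e$. Atypicality is negligible. For a given $V$, call a count vector *regular* if each coordinate is within $\sqrt{V_e}$ of that of a typical vector. By (6), every point reachable from a typical point is regular. So is every point within $O(w)$ further steps along a move of the current round.

Let $g(u)=\ln f_c(u+1)-\ln f_c(u)$. At a regular point, (5) gives

$$
g(u)+\theta_c=\sum_ec_e\Big[\ln\frac{N_sp_e}{N_e}+\ln\frac{N_e}{2(N_e-V_e)}\Big]+O(1/\tau).
$$

Moreover, $g$ is a constant plus boundedly many terms $\pm\ln(A+a u)$, with bounded slopes $a$ and arguments at least $\tau/2$. Writing $\nabla$ for the difference operator, we obtain

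$$
g+\theta_c=O\Big(\frac{\Lambda}{\sqrt\tau}\Big),\quad \hat\theta_c-\theta_c=O\Big(\frac{\Lambda}{\sqrt\tau}\Big),\quad \nabla g=O(\tau^{-1}),\quad\nabla^2g=O(\tau^{-2}).\tag{7}
$$

Thus, on the typical event, no move with $\theta_c=0$ is discarded. Every move retained in a tested round has $\theta_c,g=O(\Lambda^2/\sqrt\tau)$. For such a move, the unclipped value of $\phi_c(u)$ is

$$
\tau\big(e^{g(u)}+e^{-g(u-1)}-2\big)=\tau\Big(g(u)-g(u-1)+\frac{g(u)^2+g(u-1)^2}{2}\Big)+O\Big(\frac{\Lambda^6}{\sqrt\tau}\Big).
$$

This is $O(\Lambda^4)$, so clipping is inactive, and $\nabla\phi_c=O^*(\tau^{-1/2})$. In both kinds of round, Lemma 2 therefore applies with $\xi=O^*(\tau^{-1/2})$. The condition $\xi w\le1$ follows from (6).

*Step 2: Accuracy.* If $\delta\le1/n$, there are no rounds and the scheme is exact. Otherwise, negligible quantities are $o(\delta)$. By contraction of variational distance and the triangle inequality, it suffices to show that each round changes the law (5) by $o(\delta)$.

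Condition on $Z$ and the coset. By Markov's inequality, outside a negligible set of conditionings, atypicality remains conditionally negligible. Apply Lemma 2 with $T$ equal to the set of values of $u_c$ at typical points of the coset. Squared Hellinger distance is subadditive over products. Hence a product law with factors proportional to $R_c(u)e^{\Delta_cu}$, each giving its set $T^c$ negligible mass, changes in variational distance by at most

$$
O^*(n^{-\gamma}\rho/L)+\text{negligible},\qquad\text{where }\rho^2=\tau\sum_c\Delta_c^2.\tag{8}
$$

In a plain round, $\Delta_c=\theta_c-\hat\theta_c$. There are at most $M$ moves, so (7) gives $\rho=O^*(\sqrt M)$. Thus (8) is $o(\delta)$.

In a tested round, put $\Delta_c=\theta_c$. We sum the identity

$$
\mu_c(u)f_c(u\pm1)/f_c(u)=e^{\mp\theta_c}\mu_c(u\pm1)
$$

over the $1$-neighborhood of $T$, where clipping is inactive. This gives

$$
E\phi_c=\tau(e^{\theta_c}+e^{-\theta_c}-2)+\text{negligible}.\tag{9}
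$$

In particular, $E\Phi\ge\rho^2-1$. The terms of $\Phi$ are independent and bounded by $\Lambda^5$, so Hoeffding's lemma gives, for large $n$,

$$
E\chi\le\exp\Big(-\frac{E\Phi}{b}-\frac1\Lambda+\frac1{2\Lambda^4}\Big)\le e^{-\rho^2/b}.
$$

Likewise $E\chi^2\le1$. The event $\{\chi>1\}=\{\Phi<-\Lambda^6\sqrt M\}$ is negligible by Hoeffding's inequality. Hence $E(\chi-1)^+$ is negligible.

Up to negligible mass, the part of the law on which the test passes is therefore $\chi\prod_c\mu_c$. This equals $E\chi$ times a product law with factors proportional to $R_c(u)e^{\theta_cu}$. Each factor is at most $2\mu_c$, so (8) applies. The rest of the law is unchanged. Apart from negligible terms, the error is at most

$$
O^*\big(n^{-\gamma}\rho\,e^{-\rho^2/b}/L_2\big)=O^*\big(n^{-\gamma}\sqrt b/L_2\big)=o(\delta).
$$

Thus the laws of $N'$ and $N$ are within $\delta$, uniformly over $\mathcal P_K$, and step (c) gives C1′.

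If $P\in\mathcal P_k$, then (9) makes $E\Phi$ negligible in the tested rounds of order $k$. Hoeffding's inequality then gives $\chi\ge e^{-2/\Lambda}$ outside a negligible event. The law entering each round is within $\delta$ of (5), so all these tests pass with probability $1-o(1)$.

*Step 3: Entropy of the type.* Let $r_i=\dim\mathcal V_i$. We claim that

$$
H(N')\le\frac{\gamma\log n}{2}\,E\sum_ir_i+O(\gamma m\log n).\tag{10}
$$

There are at most $(n+1)^{\alpha M}$ types, so Step 2 gives $H(N')\le H(N)+o(m\log n)$.

To describe $N$, first give the final state and the counts of all edges that are not inner. This takes $O(\gamma m\log n)$ bits. Next, process the states of depths $h,h-1,\dots,1$. When $s$ is reached, its incoming counts are known, and hence so is $N_s$. By (4), specifying all outgoing counts except that of the most probable symbol takes

$$
\frac12\sum_a\log(1+N_sp(a|s))-\frac12\max_a\log(1+N_sp(a|s))+O(\log\Lambda)
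$$

bits. The two main terms have a nonnegative difference, so we may sum over all states.

On the typical event, $1+N_sp_e$ and $1+V_e$ agree within a polylogarithmic factor. Let $V_s^*$ be the largest $V_e$ on an edge entering or leaving $s$. By flow conservation, $1+V_s^*$ and $1+\max_aV_{(s,a)}$ also agree within such a factor. Therefore

$$
H(N)\le\frac12E\Big[\sum_e\log(1+V_e)-\sum_s\log(1+V_s^*)\Big]+O(\gamma m\log n).
$$

Let $v_i$ be the number of states incident with $E_i$. Rounding each logarithm to a multiple of $\gamma\log n$ turns the bracket into $\gamma\log n\sum_i(|E_i|-v_i)+O(\gamma m\log n)$. Counting unknowns and equations gives $r_i\ge|E_i|-v_i-2\gamma\alpha M$. This proves (10).

*Step 4: Entropy of the noise.* Let $P\in\mathcal P_k$ with $K-z\le k\le K$. Lower orders are treated as order $K-z$. Put $r_i'=\dim\pi_k\mathcal V_i$, so that $r_i'\le\min\{r_i,m_k\}$.

From the moves of the plain rounds and the tested rounds of order $k$, choose a linearly independent family $\mathcal B$ greedily, in decreasing order of $w$. Since $\ell_1\ge\ell_2$, the moves with $w\ge\lfloor n^{d\gamma/2}\rfloor$ span the space

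$$
\mathcal V_{d+\ell_1}+(\mathcal V_{d+\ell_2}\cap\ker\pi_k),
$$

whose dimension is $r'_{d+\ell_1}+r_{d+\ell_2}-r'_{d+\ell_2}$. Summing over $d\ge1$ gives

$$
\sum_{\mathcal B}\log w\ge\frac{\gamma\log n}{2}\Big[\sum_{i>\ell_1}r_i'+\sum_{i>\ell_2}(r_i-r_i')\Big]-O(m).\tag{11}
$$

Fix $X^n$ and $V$ with $(N,V)$ typical. Also fix a pattern of test outcomes in which all tests of order $k$ pass. By Lemma 2(a), the probability of this pattern together with any given array of displacements is at most $2^{O(m)}$ times the probability of that array under independent copies of $\Psi_0$.

Once the displacements outside $\mathcal B$ are given, the value of $N'$ determines those in $\mathcal B$. Each value of $N'$ thus has probability at most $2^{O(m)}\prod_{\mathcal B}w^{-1}$ jointly with the pattern. There are boundedly many patterns. The excluded events have total probability $o(1)$, and $\sum_{\mathcal B}\log w=O(m\log n)$. It follows that

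$$
H(N'\mid X^n,V)\ge E\sum_{\mathcal B}\log w-o(m\log n).\tag{12}
$$

*Step 5: Conclusion.* We have $I_P\le H(N')-H(N'\mid X^n,V)$. Hence (10)–(12) give, uniformly in $P$,

$$
I_P\le\frac{\gamma\log n}{2}\,E\Big[\sum_{i\le\ell_2}r_i+\sum_{\ell_2<i\le\ell_1}r_i'\Big]+O(\gamma m\log n).\tag{13}
$$

Now let $\gamma\to0$ slowly enough that accuracy and (13) remain valid. Replacing a lower order by $K-z$ costs $o(m\log n)$, because $m_{K-z}\le\gamma m$.

For (a), use $r_i\le m$ and $r_i'\le m_k$. Also, $r_i\le|E_i|\le n/\tau_i$, which is $o(m)$ when $\tau_i\ge n^{\eta}\nu$, for any fixed $\eta>0$. Substituting in (13) and letting $\eta\to0$ gives (1).

For (b), we have $EN_e\le K+O(n\omega(e))$. By (3) and Markov's inequality, $E|E_i|=o(m)$ when $\tau_i\ge n^\eta\max\{\nu_P,1\}$. Since also $r_i'\le\gamma m$, (13) gives $\Gamma(P)+o(m\log n)$. ∎

## IV. THE CONVERSE

*Theorem 2 (Converse):* Under (2), every sequence of $\delta$-accurate simulators satisfies the following.

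- (a) Uniformly over $0\le k\le K$, we have $\sup_{P\in\mathcal P_k}I_P\ge\Gamma_k-o(m\log n)$.
- (b) For every fixed Markov source $P$ with positive transition probabilities, $I_P\ge\Gamma(P)-o(m\log n)$.

Part (b) has no exceptional set of parameters, so it holds even for a simulator designed to favor $P$.

The theorem also covers the criterion of [5], when that criterion is imposed uniformly on $\mathcal P_K$. Indeed, two laws that coincide outside a set of probability $\delta$ are within variational distance $\delta$. Theorem 1 is claimed only for variational distance.

The proof rests on a general fact: an accurate simulator cannot move a Bayesian posterior far. Let $\Pi$ be a prior on sources $p\in\mathcal P_K$ of full support, with mixture $\bar P$. Put

$$
J(p,x)=\ln\frac{p(x)}{\bar P(x)},\qquad D(x,y)=-2\ln\int e^{(J(p,x)+J(p,y))/2}\,d\Pi(p).
$$

Thus $D(x,y)\ge0$ is the Rényi divergence of order $1/2$ between the posteriors given $x$ and $y$. Draw $p\sim\Pi$, then $X\sim p$, and then $Y$ from the simulator.

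*Lemma 3:* Suppose there are intervals $U_p$ of length $\sigma\ge1$ with $\Pr\{J(p,X)\notin U_p\}\le\delta$. Then, for a $\delta$-accurate simulator,

$$
\Pr\{D(X,Y)>10\Lambda\delta\sigma\}\le3\delta+1/\Lambda .
$$

*Proof:* Let $G$ be the event that $J(p,X)$ and $J(p,Y)$ both lie in $U_p$. Accuracy gives $\Pr(G^c)\le3\delta$. Let $\Delta=J(p,Y)-J(p,X)$. Applying accuracy to $J(p,\cdot)$ clipped to $U_p$ gives

$$
-E[\Delta;G]\le\delta\sigma+\sigma\Pr(G^c)\le4\delta\sigma.
$$

Given $(X,Y)$, the law of $p$ is the posterior given $X$. Therefore $\Xi=e^{(\Delta+D)/2}-1$ has mean zero. Since $\Xi\ge-1$, we get $E[\Xi;G]\le3\delta$. Finally, $D\le-\Delta+2\Xi$, so $E[D;G]\le10\delta\sigma$. Markov's inequality completes the proof. ∎

We may assume $\delta\ge1/n$, since raising $\delta$ to $1/n$ changes neither $\Gamma_k$ nor $\Gamma(P)$.

For the next two lemmas, fix $0<\gamma\le\epsilon$ and a Markov source $P^0$ with positive transition probabilities and stationary law $\omega$. Let $K/2\le j\le K$, and assume

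$$
\nu_0:=n2^{-j\lambda(P^0)}\ge n^\gamma.
$$

Let $S\subseteq\mathcal A^j$ be the set of states satisfying (3) for $P^0$. Call a source in $\mathcal P_j$ *nearby* if all its transition probabilities are within $n^{-\gamma/3}$ of those of $P^0$. Types in these two lemmas have order $j$.

*Lemma 4:* For nearby sources, each of the following holds outside a negligible event.

- (a) $N_s=\nu_0n^{o(1)}$ for all $s\in S$.
- (b) $F(N)-EF(N)=O^*(\sqrt{\alpha^j\nu_0})$, for any given function $F$ satisfying $|F(N)-F(\tilde N)|\le\sum_{s\in S,a}|N_{(s,a)}-\tilde N_{(s,a)}|$.

*Proof:* Let $B=\lceil\Lambda^2\rceil$. Given any past, the state $B$ steps later equals $s$ with probability $(1+o(1))\omega(s)$, uniformly in $s$. This holds for $P^0$ because $B-j\to\infty$. Passing to a nearby source changes the probability of each $B$-step path by a factor $1+o(1)$. Split the times into residue classes modulo $B$ and compare with binomial variables. Chernoff's bound gives (a).

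The same estimate lets us couple continuations from any two states so that they agree after $B^2$ steps, except with probability $2^{-B}$. Let $A_t$ count the times in $[t-1,t+B^2]\cap[0,n-1]$ at which the state lies in $S$. Put $a_t=E[A_t\mid X^{t-1}]$ and $B'=B^2+2$, so that $A_t\le B'$. The transition probabilities are bounded below. The coupling therefore bounds the $t$-th increment of the Doob martingale of $F(N)$ by $O(a_t)$ plus a negligible term.

By (a), $\sum_tA_t=O^*(\alpha^j\nu_0)$ outside a negligible event. Also,

$$
E[e^{-A_t/B'}\mid X^{t-1}]\le e^{-a_t/(2B')}.
$$

Along each residue class modulo $B'$, the variable $\exp\{\sum_t(a_t/2-A_t)/B'\}$ thus has mean at most one. Hence $\sum_ta_t=O^*(\alpha^j\nu_0)$ outside a negligible event.

The martingale has increments $O(B')$ and, outside that event, predictable quadratic variation $O^*(\alpha^j\nu_0)$. Freedman's inequality [15] gives (b). ∎

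Now let $Q\in\mathcal P_j$ have transition probabilities $q_e$ within $n^{-\gamma/3}/2$ of those of $P^0$, and let $\beta\ge\nu_0$. Define $\Pi$ by drawing $p(\cdot|s)$ from the Dirichlet law with parameters $\beta q(\cdot|s)$, independently for $s\in S$. At the other states, keep $q(\cdot|s)$.

*Lemma 5:*

- (a) There are lists $\mathcal L(y)$ of types such that $N(X)\in\mathcal L(Y)$ with probability $1-o(1)$ when $X\sim\bar P$. Each list is a union of $2^{O(\gamma m\log n)}$ groups. The types in a group have a common final state, and the squared Euclidean diameter of a group is $O^*\big(\delta\sqrt{\alpha^j\nu_0\beta}+\delta\beta\big)$.
- (b) The relative entropy of $Q$ with respect to $\bar P$, on $\mathcal A^n$, is at most $O^*(\alpha^j\nu_0^2/\beta^2)+o(1)$.

*Proof:* We use the fact that a $\mathrm{Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ [16]. It implies that $\max_e|p_e-q_e|\le\Lambda/\sqrt\beta$ outside a negligible event. In that case $p$ is nearby.

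For $s\in S$, the posterior mean of $p_e$ is

$$
\hat p_e(N)=\frac{N_e+\beta q_e}{N_s+\beta}.
$$

By (4) and Lemma 4(a), there is $A=n^{o(1)}$ such that, outside a negligible event,

$$
N_s\le A\nu_0,\qquad|N_e-N_sq_e|\le A\sqrt{\nu_0}\qquad(s\in S)\tag{14}
$$

for every prefix of $X$. This holds both under $\bar P$ and under $Q$. On the region (14), we have $|\hat p_e-q_e|\le A\sqrt{\nu_0}/\beta$.

The mixture predicts each symbol by $\hat p$. In the chain rule for relative entropy, there are therefore $O^*(\alpha^j\nu_0)$ nonzero terms, each $O^*(\nu_0/\beta^2)$. On the exceptional event, each term is $O(\log n)$. This proves (b).

For (a), note that $J(p,x)$ is a sum over $s\in S$ of functions of the counts leaving $s$. Each summand extends to real counts through gamma functions. Its partial derivatives are

$$
\ln(p_e/\hat p_e)+O(1/\beta),
$$

which is $O^*(\beta^{-1/2})$ on the convex region (14). Extend each summand from that region to all counts, keeping the same $\ell_1$ Lipschitz constant, and apply Lemma 4(b). This verifies the hypothesis of Lemma 3 with

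$$
\sigma=1+O^*\big(\sqrt{\alpha^j\nu_0/\beta}\big).
$$

Next we bound $D$ from below. Consider two posteriors at one state, and one coordinate $p_e$, with means $\hat p_e$ and $\hat p_e'$. Apply Cauchy–Schwarz with the weights $e^{\pm tp_e}$. Sub-Gaussianity bounds the Hellinger affinity of the two posteriors by

$$
\min_t\exp\Big\{\frac t2(\hat p_e-\hat p_e')+\frac{t^2}{8\beta}\Big\}=\exp\{-\beta(\hat p_e-\hat p_e')^2/2\}.
$$

Posteriors are products over states. Hence

$$
D(x,y)\ge\frac\beta\alpha\,\|\hat p(N(x))-\hat p(N(y))\|^2,
$$

where the norm runs over the edges leaving $S$.

Let $\mathcal L(y)$ consist of the types that satisfy (14) and

$$
\|\hat p(N)-\hat p(N(y))\|^2\le10\alpha\Lambda\delta\sigma/\beta.
$$

By Lemma 3, it contains $N(X)$ with probability $1-o(1)$. Group its members by the final state, the counts on edges that are not inner, and the counts on edges leaving states outside $S$. Lemma 1(a) and (3) bound the number of groups as claimed.

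It remains to bound the diameters. For $N\in\mathcal L(y)$ and $s\in S$, we can write

$$
N_e=(N_s+\beta)\,\hat p_e(N(y))-\beta q_e+\zeta_e,\qquad\|\zeta\|^2=O^*(\delta\sigma\beta).
$$

Two members $N,\tilde N$ of a group therefore satisfy

$$
|N_e-\tilde N_e|\le|N_s-\tilde N_s|+|\zeta_e|+|\tilde\zeta_e|.
$$

By flow conservation, $N_s-\tilde N_s$ is the sum of the differences on the edges entering $s$. Each such difference either vanishes or belongs to an inner edge from the next greater depth. Induction over the $h$ depths, with degrees bounded by $\alpha$, gives $\|N-\tilde N\|=O(\|\zeta\|+\|\tilde\zeta\|)$. This proves (a). ∎

*Proof of Theorem 2:* We use an elementary counting bound. A set of integer points of diameter $R$, in an affine space of dimension $d$, has at most $(O(1+R^2/d))^{d/2}$ elements. To see this, project injectively onto $d$ coordinates and compare the volume of the surrounding unit cubes with that of a ball.

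Also, for a nearby source with $j=K$,

$$
H(N)\ge\frac m2\log\nu_0-o(m\log n).\tag{15}
$$

Indeed, a given type can occur only if, for each $s$, the first $N_s$ entries of the list of $s$ have a prescribed composition. Its probability is therefore at most $\prod_{s\in S}O(N_s^{-(\alpha-1)/2})$. Lemma 4(a) then gives (15).

*Part (b).* If $\nu_P<n^\gamma$, the claim is trivial up to $\gamma m\log n$. Otherwise, apply Lemma 5 with

$$
P^0=Q=P,\qquad j=K,\qquad \beta=\nu_P\sqrt M\,n^\gamma.
$$

By Lemma 5(b) and Pinsker's inequality, $\bar P$ and $P$ are at variational distance $o(1)$. Hence $N(X)\in\mathcal L(Y)$ with probability $1-o(1)$ under $P$ itself.

Each group lies in a translate of $\mathcal C_K$ and has squared diameter $O^*(n^\gamma m\nu_P/L_2)$. The counting bound and Fano's inequality for lists give

$$
H(N\mid Y)\le\frac m2\log(1+\nu_P/L_2)+O(\gamma m\log n).
$$

Now use $I_P\ge H(N)-H(N\mid Y)$, together with (15) and the inequality

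$$
\log v-\log(1+v/L)\ge\log\min\{v,L\}-1.\tag{16}
$$

This gives $I_P\ge\Gamma(P)-O(\gamma m\log n)$. Since $\gamma$ is arbitrary, (b) follows.

*Part (a).* If $k<K/2$, then $m_k=o(m)$, and (b) for the uniform source suffices. So let $k\ge K/2$, and take $P^0$ uniform.

First apply Lemma 5(a) with $j=k$, $Q=P^0$, and $\beta=n/\alpha^k$. Averaging over the prior yields a source $P\in\mathcal P_k$, with transition probabilities within $n^{-\gamma/3}/2$ of uniform, under which the order-$k$ type lies in its list with probability $1-o(1)$. The logarithm of the size of this list is at most

$$
\frac{m_k}2\log\Big(1+\frac{\delta n}{\alpha^k\sqrt{m_k}}\Big)+O(\gamma m\log n)\le\frac{m_k}2\log(1+\nu/L_1)+O(\gamma m\log n).
$$

Here we used $m_k\log(m/m_k)=O(m)$.

Next apply Lemma 5 with $j=K$, $Q=P$, and $\beta=\nu\sqrt M\,n^\gamma$. As in part (b), the order-$K$ type lies in its list with probability $1-o(1)$ under $P$. Within one group, the types with a given order-$k$ marginal lie in a translate of $\mathcal C_K\cap\ker\pi_k$. This space has dimension $m-m_k$, which is either zero or at least $m/2$.

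Counting first the marginal and then its extensions, we obtain

$$
H(N\mid Y)\le\frac{m_k}2\log(1+\nu/L_1)+\frac{m-m_k}2\log(1+\nu/L_2)+O(\gamma m\log n).
$$

Together with (15) and (16), this gives $I_P\ge\Gamma_k-O(\gamma m\log n)$, uniformly in $k$. Letting $\gamma\to0$ completes the proof. ∎

Theorems 1 and 2 match to within $o(m\log n)$. They identify the leading term whenever $\Gamma_k$, or $\Gamma(P)$, is of order $m\log n$. For $\Gamma_k$ this includes every $m=n^{\kappa+o(1)}$ with $0<\kappa<1$. They do not give the leading term at a fixed source with $\nu_P\le n^{o(1)}$, where most contexts are seldom or never visited.
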